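\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\rtab}{\mathrm{Reg}^{\mathrm{tab}}}
\newcommand{\rada}{\mathrm{Reg}^{\mathrm{ada}}}
\newcommand{\dham}{d_{\mathrm{Ham}}}
\newcommand{\sg}[1]{\|#1\|_{\psi_2}}
\newcommand{\guard}{\textsf{Guard}}
\newcommand{\ttc}{\textsf{Test-then-Commit}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}
\title{The Price of Adaptive Concentrated Privacy in Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bandit policy can be required to be private for every table of rewards fixed in advance, or against an adversary who chooses the rewards after seeing the actions. The two requirements coincide for pure Differential Privacy (DP). We determine how far apart their optimal regrets can be under zero Concentrated DP (zCDP). Up to logarithmic factors in the budget and in the regret, passing from a Table budget $\rho$ to an adaptive budget $\rho'\in[\rho,\rho^{2/3}]$ multiplies the minimax regret of a class of stochastic bandits by $\rho^{1/3}/\sqrt{\rho'}$ in the worst case. Hence, keeping the regret requires the budget $\rho^{2/3}$, and keeping the budget costs a factor $\rho^{-1/6}$ in regret. The upper bound comes from a wrapper that applies to every Table-private policy with finitely many reward values. The lower bound holds against all adaptively private policies. It uses bandits whose rewards form a locally testable code, which a fixed table cannot corrupt in the right place without being detected. For $(\epsilon,\delta)$-DP, the same bandits separate regret $\tilde O(1/\epsilon)$ from regret $\Omega(1/\epsilon^2)$.
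\end{abstract}

\section{Introduction}
In a stochastic bandit $\nu$, each of $K$ arms has an unknown reward distribution. For $T$ rounds, a policy $\pi$ chooses an arm $a_t$ for a new user and observes a reward $r_t$. Its regret $\reg_T(\pi,\nu)$ is the expected sum of the gaps between the best mean and the means of the chosen arms. Later actions depend on earlier rewards, so publishing the actions can expose the users. A privacy guarantee limits this exposure, and its strength depends on how the rewards of the \emph{other} users may be produced.

\begin{example}[A trial with open enrolment]
A clinic assigns treatments with a bandit policy and publishes the assignments. If the patients are selected before the trial starts, their potential reactions form a fixed table. If enrolment continues during the trial, an attacker can read the past assignments and then send accomplices who report whichever reactions best expose a targeted patient. The clinic wants low regret when nobody interferes, and privacy in both situations.
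\end{example}

Azize and Basu~\cite{AB} formalise the first situation as \emph{Table DP}. They also introduce \emph{Interactive DP}, where an adversary adaptively selects entries of a fixed table. They ask whether this adversary is as strong as the fully adaptive one of Jain et al.~\cite{JRSS}, who models the second situation~\cite[Remark~2]{AB}.

A particular policy can satisfy one definition and violate another, but such an example leaves open whether the policy could be repaired at no cost. We therefore study the following question: \emph{how much regret must be paid for privacy against a fully adaptive adversary, when regret is still measured on ordinary stochastic bandits?}

For a class $\cE$ of stochastic bandits, let $\rtab_T(\cE,\rho)$ and $\rada_T(\cE,\rho)$ be the minimax regrets of $\rho$-Table zCDP and $\rho$-Adaptive zCDP policies (Definition~\ref{def:priv}). Define
\[
\mathrm{Price}_T(\rho,\rho')\triangleq\sup_{\cE}\ \frac{\rada_T(\cE,\rho')}{1+\rtab_T(\cE,\rho)} .
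\]
The supremum is over all $K$ and all classes of $K$-armed bandits whose rewards lie in a common subset of $[0,1]$ with at most $T$ elements. Throughout, $c$ and $C$ denote positive universal constants.

\begin{theorem}[The price of adaptive privacy]\label{thm:main}
For all sufficiently large $T$, all $\rho\ge T^{-1/2}$ and all $\rho'$ with $C\rho\log^3T\le\rho'\le\rho^{2/3}$,
\[
\frac{c}{\log T}\cdot\frac{\rho^{1/3}}{\sqrt{\rho'}}\ \le\ \mathrm{Price}_T(\rho,\rho')\ \le\ C\log^{2/3}(T)\cdot\frac{\rho^{1/3}}{\sqrt{\rho'}} .
\]
\end{theorem}

\begin{table}[h]
\caption{Worst-case factor in regret for replacing Table privacy by Adaptive privacy. Tildes hide powers of $\log T$ and $\log(1/\delta)$.}
\centering
\begin{tabular}{cccc}
\hline
\textbf{Table guarantee}&\textbf{Adaptive guarantee}&\textbf{Factor in regret}&\textbf{Source}\\
\hline
$\epsilon$-DP&$\epsilon$-DP&$1$&\cite{DMRST,AWHOIB}\\
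$\rho$-zCDP&$\tilde\Theta(\rho^{2/3})$-zCDP&$\tilde\Theta(1)$&Thm~\ref{thm:main}\\
$\rho$-zCDP&$\tilde\Theta(\rho)$-zCDP&$\tilde\Theta(\rho^{-1/6})$&Thm~\ref{thm:main}\\
$(\epsilon,\delta)$-DP&$(\epsilon,\delta)$-DP&$\tilde\Omega(1/\epsilon)$&Thm~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\noindent\textit{Contributions.}
\begin{enumerate}
\item \textbf{Privacy Definitions.} We show that Table and Adaptive zCDP have polynomially different minimax regrets. For policies that remember their own recommendations, this gives a negative answer to the question of~\cite{AB}.
\item \textbf{Algorithm Design and Analysis.} We propose \guard{}, a wrapper that makes any $\rho$-Table zCDP policy $\tilde O(\rho^{2/3}/m^2+\rho)$-Adaptive zCDP while multiplying its regret by about $m$. The guarantee is exact zCDP, with no failure probability, and does not depend on $K$.
\item \textbf{Lower Bounds.} We construct stochastic bandits with three reward values on which no policy improves on this trade-off, apart from logarithmic factors.
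\end{enumerate}

\noindent\textit{Outline.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} states the definitions. Sections~\ref{sec:alg} and~\ref{sec:analysis} present and analyse \guard{}. Section~\ref{sec:lower} contains the lower bounds. Complete proofs are in the appendices.

\section{Related Works}\label{sec:related}
\paragraph{Privacy Definitions for Bandits} View, Table and Interactive DP are compared in~\cite{AB}. Azize et al.~\cite{AWHOIB} prove that Table DP and fully adaptive DP coincide in the pure case, and note that their argument does not extend to approximate DP. Luu~\cite{Luu} separates the regrets of two other notions, which differ in whether a user's own arm is published. Here, all the arms are published.

\paragraph{Oblivious and Adaptive Privacy} Jain et al.~\cite{JRSS} define adaptive privacy for continual release. Denisov et al.~\cite{DMRST} prove that it follows from oblivious privacy for pure DP, and give an approximate DP mechanism for which it does not. Henzinger et al.~\cite{HSV} show that parallel composition can fail under adaptive updates, including for R\'enyi DP. These counterexamples concern particular mechanisms. The closest result to our lower bound is by Bun, Gaboardi and Wagaman~\cite{BGW}, who separate the two models at the level of \emph{problems}. Their oblivious algorithm is pure DP, so it stays private on adaptive inputs and only loses its accuracy there. We require no accuracy on adaptive inputs, so our gap is caused by the privacy requirement alone.

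\paragraph{Algorithm Design} \guard{} combines known tools: testing the distance to an unstable input~\cite{DL}, the AboveThreshold mechanism~\cite{DR}, and subsampling. Ghazi et al.~\cite{GKKMMZ} use a union bound over nearby datasets to strengthen a batch guarantee, and Li and Ye~\cite{LY} use subsampling against adaptive adversaries under approximate DP. Subsampling does not amplify zCDP in general~\cite{BDRS}, which is why \guard{} needs two alarms.

\paragraph{Lower Bounds} As in~\cite{AB}, we combine a coupling with group privacy. Our hard class uses the linearity test of~\cite{BLR}, its Fourier analysis~\cite{BCHKS}, and a consistency test in the style of~\cite{GS}. The underlying contrast is that between non-communicating provers and a single prover~\cite{BGKW}. Each row of a table answers only its own query, whereas an adaptive adversary has seen all the earlier queries.

\section{Privacy Definitions for Bandits}\label{sec:def}
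\subsection{Background}
Rewards lie in a finite set $\cR\subset[0,1]$, and $T\ge2$. A policy is a randomised algorithm with private memory. We write $p_t(a\|r)$ for the probability that its first $t$ actions are $a_1,\dots,a_t$ when it is fed the fixed list $r_1,\dots,r_{t-1}$.

A \emph{reward rule} specifies each $r_t$ as a function of $a_1,\dots,a_t$. For fixed coins, the policy plays the sequence $a$ under a rule if and only if it plays $a$ on the fixed list $r(a)$. Hence,
\begin{equation}\label{eq:causal}
\Pr[\text{the actions are }a]=p_T(a\|r(a)).
\end{equation}
A \emph{table} $x$ has rows $x_t:[K]\to\cR$ and defines the rule $r_t=x_t(a_t)$. A stochastic bandit is a random table with i.i.d.\ rows.

Let $D_\alpha$ denote the R\'enyi divergence. We call two laws \emph{$\rho$-close} if $D_\alpha\le\rho\alpha$ in both directions for every $\alpha>1$~\cite{BS}.

\subsection{Table Privacy vs.\ Adaptive Privacy}
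An \emph{adversary} is a pair of reward rules $(r^0,r^1)$ such that, for every $a$, the lists $r^0(a)$ and $r^1(a)$ differ in at most one round. This is the game of~\cite{JRSS} played on the reward stream. Randomised adversaries are mixtures of these and add no power.

\begin{definition}\label{def:priv}
A policy is \emph{$\rho$-Table zCDP} if its action laws on any two tables that differ in one row are $\rho$-close. It is \emph{$\rho$-Adaptive zCDP} if its action laws under the two rules of any adversary are $\rho$-close. The $(\epsilon,\delta)$ versions are defined in the same way.
\end{definition}

Two neighbouring tables form an adversary, so Adaptive privacy implies Table privacy.

\subsection{Interactive Privacy}
In the Interactive DP game of~\cite{AB}, the policy recommends an arm $o_t$. The attacker substitutes an arm $q_t$, chosen as a function of $o_1,\dots,o_t$, and the policy observes $(q_t,x_t(q_t))$. The laws of $(o_1,\dots,o_T)$ on neighbouring tables must be $\rho$-close. The strength of this notion depends on what the policy may remember.

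\begin{proposition}\label{prop:int}
(a) If policies may remember their recommendations, every $\rho$-Table zCDP policy extends to a $\rho$-Interactive zCDP policy with the same regret.
(b) If $o_t$ must be drawn afresh from a kernel of $(q_i,x_i(q_i))_{i<t}$, as in the displayed protocol of~\cite{AB}, then $\rho$-Interactive zCDP implies $\rho$-Adaptive zCDP.
\end{proposition}

Thus, our lower bound separates Interactive from Adaptive privacy under reading (a), and Table from Interactive privacy under reading (b).

\section{Algorithm Design}\label{sec:alg}
Let $\pi$ be $\rho$-Table zCDP. An adversary can attack $\pi$ by steering it into a history that is rare under every fixed table. \guard{} detects the approach to such a history and halts. Set
\[
\Lambda\triangleq\log(4T^2|\cR|),\qquad \gamma\triangleq(\rho/\Lambda)^{1/3}.
\]

\subsection{Smoothing}
The policy $\bar\pi$ independently replaces each reward, with probability $1/(4T^2)$, by a uniform element of $\cR$, and passes the result to $\pi$. Its likelihood $\bar p_t$ satisfies
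\begin{equation}\label{eq:pure}
\bar p_t(a\|z)\le e^{\Lambda\dham(z,z')}\,\bar p_t(a\|z')\qquad\text{for all }a,z,z',
\end{equation}
where $\dham$ is the Hamming distance. A replacement amounts to overwriting a row of the table by a constant row. By convexity (Appendix~\ref{app:tech}), $\bar\pi$ is therefore still $\rho$-Table zCDP.

\subsection{The Risk Score}
Fix past actions $a_{<t}$ of positive probability. For $z,z'\in\cR^{t-1}$ with $\dham(z,z')\le1$, let
\[
Z_t(z,z')\triangleq\log\frac{\bar p_t(a\|z)}{\bar p_t(a\|z')},\qquad
U_t(z,z')\triangleq\sum_{a_t}\frac{\bar p_t(a\|z)}{\bar p_{t-1}(a\|z)}\exp\Big(\frac{Z_t(z,z')^2}{16\rho}\Big),
\]
where the sum is over the actions of positive probability. The quantity $U_t$ predicts the privacy loss between $z$ and $z'$ after the next action. The \emph{risk} of the observed rewards $r$ is
\[
S_t(r)\triangleq\max_{\dham(z,z')\le1}\big\{\log U_t(z,z')-2\Lambda\,\dham(r,z)\big\}.
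\]
It is nonnegative and known before $a_t$ is drawn. Changing one reward changes it by at most $2\Lambda$.

\begin{algorithm}[h]
\caption{\guard{}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A $\rho$-Table zCDP policy $\pi$ and an episode length $m\le T$
\STATE Draw independent standard exponential variables $\xi_0,\dots,\xi_T$ and $\xi'_0,\dots,\xi'_T$
\FOR{episodes $t=1,2,\dots$, until $T$ rounds have been played}
\STATE \textbf{Alarm 1:} halt if $\gamma S_t(r)+\xi_t\ge3\Lambda+\xi_0$
\STATE \textbf{Alarm 2:} halt if $\frac1\Lambda\big(S_t(r)-\frac1{64\rho}\big)_++\xi'_t\ge3\Lambda+\xi'_0$
\STATE Obtain $a_t$ from $\bar\pi$ and play it $m$ times
\STATE Secretly select one of the $m$ rewards uniformly, call it $r_t$, and pass it to $\bar\pi$
\ENDFOR
\end{algorithmic}
\end{algorithm}

After halting, \guard{} plays a fixed arm. If $\rho\Lambda^2>10^{-5}$, the alarms are omitted.

\section{Privacy and Regret Analysis}\label{sec:analysis}
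\begin{theorem}[Guarantees of \guard{}]\label{thm:upper}
If $\pi$ is $\rho$-Table zCDP, then \guard{} is $\rho'$-Adaptive zCDP with
\[
\rho'=C\Big(\frac{(\rho\Lambda^2)^{2/3}}{m^2}+\rho\Lambda^3\Big).
\]
On every stochastic bandit $\nu$, its regret is at most $m\,(\reg_T(\pi,\nu)+1)$. For $m=1$, its action law on every table is within total variation $1/T$ of that of $\pi$.
\end{theorem}

\noindent\textit{Proof Sketch.} On a fixed table the risk stays below $2\Lambda$ with high probability, so the alarms rarely fire. Alarm~1 has a privacy loss of order $\gamma\Lambda$, and it keeps an adversary from pushing the risk much beyond $\Lambda/\gamma$. At that risk, the loss of $\bar\pi$ is of order $\sqrt{\rho\Lambda/\gamma}$. Our choice of $\gamma$ balances these two terms. Subsampling then divides moderate losses by $m$. It does not shrink large losses, and Alarm~2 makes those rare enough to be harmless. The complete proof is in Appendix~\ref{app:upper}.

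The theorem has three implications.

\textit{1. Keeping the regret.} With $m=1$, the regret increases by at most $1$ and the budget becomes $\tilde O(\rho^{2/3})$ for $\rho\le1$.

\textit{2. Keeping the budget.} With $m=\lceil\rho^{-1/6}\rceil$, the budget is $O(\rho\Lambda^3)$.

\textit{3. Transferring lower bounds.} Any regret lower bound proved with adaptive couplings yields one for Table-private policies, at the corresponding budget.

\section{Lower Bounds on Regret}\label{sec:lower}
\begin{theorem}[Separation in regret]\label{thm:lower}
Let $T$ be sufficiently large. In each case below, there is a finite class $\cE$ of stochastic bandits with rewards in $\{0,\frac14,1\}$ that has the stated properties.
\begin{itemize}
\item[(a)] If $T^{-1/2}\le\rho\le1$, then $\rtab_T(\cE,\rho)\le C\rho^{-5/6}\log T$, while $\rada_T(\cE,\rho')\ge c/\sqrt{\rho\rho'}$ for every $\rho'\ge\rho$.
\item[(b)] If $T^{-1/4}\le\epsilon\le1$ and $e^{-\sqrt T}\le\delta\le\epsilon$, then the minimax regret is at most $C\log(T/\delta)/\epsilon$ under $(\epsilon,\delta)$-Table DP, and at least $c/\epsilon^2$ under $(\epsilon,\delta)$-Adaptive DP.
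\end{itemize}
\end{theorem}

\textit{An Intuition.} The best arm is the sum of $L$ bits, and each bit is stored in a group of $k$ places. There are very many such sharings, and the policy reads a random one. An adaptive adversary flips the sum by corrupting one group. A table does not know which sharing will be read. Unless it is corrupted so widely that tests notice, it damages a group only with probability $e^{-\Omega(k)}$. A privacy loss of $1/k$ that occurs with this probability costs $k^{-3}$ in zCDP. The same loss costs $k^{-2}$ when an adversary can provoke it. This is the origin of the exponent $2/3$.

\subsection{The Hard Environments}
Let $\theta\triangleq10^{-6}$. Fix even integers $k\ge100$ and $L\ge32$ such that $n\triangleq kL$ satisfies $4/\theta\le n\le T/9$. Put $N\triangleq\lceil e^k\rceil T^8$ and $M\triangleq N^3$.

The elements of $[N]$ are called \emph{blocks}. A \emph{design} $y\in[M]$ is an array of $n$ entries $\sigma(y,i,j)\in[N]$, for $i\in[L]$ and $j\in[k]$. Its \emph{group} $(y,i)$ consists of the $k$ entries with index $i$. Given a symmetric set $B\subseteq[N]^2$, a design is \emph{$B$-good} if, in each of its groups, at most a fraction $1/100$ of the $\binom k2$ pairs of entries belongs to $B$.

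\begin{lemma}[Designs]\label{lem:designs}
The $M$ designs can be chosen so that both of the following hold.
\begin{itemize}
\item[(i)] For every symmetric $B$ with $|B|\le N^2/200$, all but a fraction $2Le^{-k/40000}$ of the designs are $B$-good.
\item[(ii)] For every $J\le T$, the $nJ$ entries of any $J$ designs contain at least $nJ-8J$ distinct blocks.
\end{itemize}
\end{lemma}

Let $(e_{y,i})$ be the standard basis of $\F_2^{M\times L}$. Let $V_\sigma$ be the span of the $e_{y,i}$ for which block $\sigma$ occurs in group $(y,i)$. An environment in $\cE_{k,L}$ is given by a \emph{secret} $s\in\F_2$ and an array $w\in\F_2^{M\times L}$ with
\[
\textstyle\sum_{i=1}^Lw_{y,i}=s\qquad\text{for every }y\in[M].
\]
There are two kinds of arms.
\begin{itemize}
\item A \emph{probe} $(\sigma,u)$, with $u\in V_\sigma$, has reward $\frac14$ if $\langle u,w\rangle=1$, and reward $0$ otherwise.
\item The two \emph{final arms}, $0$ and $1$, have Bernoulli rewards. Arm $s$ has mean $\frac12+\Delta$ and the other has mean $\frac12-\Delta$, where $\Delta\triangleq1/(30\sqrt T)$.
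\end{itemize}

\subsection{A Table-Private Policy}
The \emph{answer} to a probe is the bit $1$ if the reward is $\frac14$, and the bit $0$ otherwise. To \emph{read} $u\in V_\sigma$ in block $\sigma$, draw $v$ uniformly from $V_\sigma$ and add the answers to $(\sigma,v)$ and $(\sigma,v+u)$.

A \emph{test} draws, independently and uniformly, $\sigma,\sigma'\in[N]$, then $u,u'\in V_\sigma$ and $u''\in V_\sigma\cap V_{\sigma'}$. It fails if the answers to $(\sigma,u)$, $(\sigma,u')$ and $(\sigma,u+u')$ have a nonzero sum, or if the reads of $u''$ in $\sigma$ and in $\sigma'$ differ. A read uses two probes and a test uses seven.

\begin{algorithm}[h]
\caption{\ttc{}}
\begin{algorithmic}[1]
\STATE Draw $y\in[M]$ uniformly. Plan $n$ independent tests and, for each $(i,j)$, a read of $e_{y,i}$ in block $\sigma(y,i,j)$
\STATE Play the $9n$ planned probes in a uniformly random order
\STATE Let $F$ be the number of failed tests
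\STATE Take the majority of the $k$ reads in each group, with ties broken as $0$. Let $\hat s\in\F_2$ be the sum of the $L$ majorities, and $\mu\ge k/2$ the smallest majority size
\STATE Set $X=(-1)^{\hat s}\min\{1,\,4\mu/k-2\}\,\big(1-F/(\theta n)\big)_+$
\STATE Commit to final arm $0$ with probability $1/(1+T^{-X})$, and to final arm $1$ otherwise
\end{algorithmic}
\end{algorithm}

We call the randomness of Lines 1 and 2 the \emph{plan}. It is independent of the rewards.

\begin{proposition}\label{prop:policy}
\ttc{} has regret at most $9n+1$ on $\cE_{k,L}$. For any two neighbouring tables and any plan, the log-probabilities of committing to a given arm differ by at most $\max\{\frac4k,\frac1{\theta n}\}\log T$. Outside a set of plans of probability at most $3Le^{-c_1k}$, where $c_1\triangleq\theta^2/74$, they differ by at most $\frac{\log T}{\theta n}$.
\end{proposition}

\subsection{An Adaptive Attack on Every Policy}
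\begin{proposition}\label{prop:attack}
Suppose that a policy has regret at most $G\le10^{-6}\min\{L^2,\sqrt T\}$ on $\cE_{k,L}$. Then there are an integer $h\le3200\,G/L$ and reward rules indexed by $\{0,1\}^h$ with two properties. Rules with neighbouring indices form an adversary, and the action laws under $0^h$ and $1^h$ are at total variation distance at least $1/2$.
\end{proposition}

\noindent\textit{Proof Sketch.} In every design, the attacker flips the bit of the $I$-th group that the policy touches, for a random $I>L/2$. This can be done online, and it flips the secret. Since designs barely overlap, only a fraction $O(1/L)$ of the probes is affected.

Theorem~\ref{thm:lower}(a) follows by taking $k\approx\rho^{-1/3}\log T$ and $L\approx\rho^{-1/2}$. Appendix~\ref{app:lower} contains the complete proofs, including that of Theorem~\ref{thm:main}.

\section{Conclusion and Future Works}
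Under zCDP, the choice between Table and Adaptive privacy changes the optimal regret of stochastic bandits polynomially. The worst-case price is the exponent $2/3$ in the budget or the factor $\rho^{-1/6}$ in the regret, with a matching trade-off between the two.

Several questions remain. Our hard classes have a number of arms that is doubly exponential in $k+\log T$, and we do not know the price when $K$ is polynomial in $T$. \guard{} needs the likelihoods of $\pi$ and is not computationally efficient. It also requires a finite reward set. Finally, Theorem~\ref{thm:main} leaves logarithmic gaps, including the range $\rho\le\rho'<C\rho\log^3T$ of the upper bound.

\begin{thebibliography}{99}
\bibitem{AB} A. Azize and D. Basu, ``Concentrated differential privacy for bandits,'' in \emph{IEEE SaTML}, 2024. arXiv:2309.00557.
\bibitem{JRSS} P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith, ``The price of differential privacy under continual observation,'' in \emph{ICML}, 2023.
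\bibitem{DMRST} S. Denisov, H. B. McMahan, J. Rush, A. Smith, and A. Guha Thakurta, ``Improved differential privacy for SGD via optimal private linear operators on adaptive streams,'' in \emph{NeurIPS}, 2022.
\bibitem{AWHOIB} A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, and D. Basu, ``Optimal regret of Bernoulli bandits under global differential privacy,'' arXiv:2505.05613, 2025.
\bibitem{Luu} C. Q. Luu, ``The price of joint differential privacy in bandits,'' arXiv:2612.44592, 2026.
\bibitem{HSV} M. Henzinger, R. Safavi, and S. Vadhan, ``Concurrent composition for differentially private continual mechanisms,'' arXiv:2411.03299, 2024.
\bibitem{BGW} M. Bun, M. Gaboardi, and C. Wagaman, ``Separating oblivious and adaptive differential privacy under continual observation,'' arXiv:2603.11029, 2026.
\bibitem{DL} C. Dwork and J. Lei, ``Differential privacy and robust statistics,'' in \emph{STOC}, 2009.
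\bibitem{DR} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.
\bibitem{GKKMMZ} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, ``User-level differential privacy with few examples per user,'' in \emph{NeurIPS}, 2023.
\bibitem{LY} B. Li and P. Ye, ``Private online prediction from experts with small losses,'' arXiv:2610.29575, 2026.
\bibitem{BDRS} M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, ``Composable and versatile privacy via truncated CDP,'' in \emph{STOC}, 2018.
\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. Syst. Sci.}, vol.~47, 1993.
\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H{\aa}stad, M. Kiwi, and M. Sudan, ``Linearity testing in characteristic two,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
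\bibitem{GS} O. Goldreich and S. Safra, ``A combinatorial consistency lemma with application to proving the PCP theorem,'' \emph{SIAM J. Comput.}, vol.~29, 2000.
\bibitem{BGKW} M. Ben-Or, S. Goldwasser, J. Kilian, and A. Wigderson, ``Multi-prover interactive proofs: How to remove intractability assumptions,'' in \emph{STOC}, 1988.
\bibitem{BS} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016. arXiv:1605.02065.
\bibitem{FZ} V. Feldman and T. Zrnic, ``Individual privacy accounting via a R\'enyi filter,'' in \emph{NeurIPS}, 2021.
\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}

\appendices

\section{Privacy Definitions for Bandits}
\subsection{Proof of Proposition~\ref{prop:int}}
(a) Follow the given policy until the first round with $q_t\ne o_t$, and recommend a fixed arm afterwards. For a deterministic attacker, the recommendations are then a fixed function of the action sequence that the original policy produces on the same table. Post-processing gives the claim.

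(b) Fix an action sequence $a$ and neighbouring lists $r,r'$. Following~\cite[Theorem~1]{AB}, take the attacker $q_t=a_t$ and the tables with constant rows $r$ and $r'$. The recommendations are independent, so
\[
\textstyle\sum_t d_t\le\rho\alpha,\qquad\text{where } d_t\triangleq D_\alpha\big(\pi_t(\cdot\mid a_{<t},r_{<t})\,\|\,\pi_t(\cdot\mid a_{<t},r'_{<t})\big).
\]
Now let $r=r^0(a)$ and $r'=r^1(a)$ come from an adversary, so that $d_t$ depends only on $a_{<t}$. As in~\cite{FZ}, summing over $a_T$, then over $a_{T-1}$, and so on, gives
\[
\sum_a\prod_t\pi_t(a_t\mid a_{<t},r_{<t})^{\alpha}\,\pi_t(a_t\mid a_{<t},r'_{<t})^{1-\alpha}\,e^{-(\alpha-1)d_t}=1 .
\]
Since $\sum_td_t\le\rho\alpha$ for every $a$, the divergence between the two action laws is at most $\rho\alpha$. \qed

\subsection{Concentrated Privacy and Sub-Gaussian Losses}
Let $\sg{Z}\triangleq\inf\{b>0:\E e^{Z^2/b^2}\le2\}$. We use the following form of the link between zCDP and sub-Gaussian privacy losses~\cite{BS}.

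\begin{lemma}\label{lem:sg}
Let $P$ and $Q$ have the same finite support, and let $Z=\log(P/Q)$, viewed as a random variable under $P$.
\begin{itemize}
\item[(a)] If $P$ and $Q$ are $\rho$-close and $\rho\le1$, then $\E e^{Z^2/(16\rho)}\le2$.
\item[(b)] If $\sg Z\le b$, then $D_\alpha(P\|Q)\le b^2\alpha$ for every $\alpha>1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For every real $\lambda$, we have $\E e^{\lambda Z}\le e^{\rho(\lambda^2+|\lambda|)}\le e^{2\rho\lambda^2+1/4}$. The first inequality uses $D_{1+\lambda}(P\|Q)$ for $\lambda>0$, Jensen's inequality for $-1\le\lambda\le0$, and $D_{-\lambda}(Q\|P)$ for $\lambda<-1$. Averaging over $\lambda\sim\mathcal N(0,\frac1{8\rho})$ gives $\E e^{Z^2/(16\rho)}\le\sqrt2\,e^{1/4}<2$.

(b) Recall that $\lambda D_{1+\lambda}(P\|Q)=\log\E e^{\lambda Z}$. If $\lambda b\ge1$, then $\lambda Z\le\lambda^2b^2/4+Z^2/b^2$ gives $\log\E e^{\lambda Z}\le\lambda^2b^2$.

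If $|\lambda|b\le1$, the inequality $e^v\le v+e^{v^2}$ and Jensen's inequality give $\E e^{\lambda Z}\le1+\lambda\E Z+\lambda^2b^2$. For $b\le1$, taking $\lambda=-1$ shows that $\E Z\le b^2$, and the claim follows. For $b>1$ and $0<\lambda<1/b$, monotonicity gives $D_{1+\lambda}\le D_{1+1/b}\le b\le b^2$.
\end{proof}

\section{Privacy and Regret Proofs for \guard{}}\label{app:upper}
We prove Theorem~\ref{thm:upper}. Smoothing changes the action law on any table by at most $1/(4T)$ in total variation. If $\rho\Lambda^2>10^{-5}$, then \eqref{eq:causal} and \eqref{eq:pure} bound every privacy loss by $\Lambda\le10^5\rho\Lambda^3$, and the regret bound follows as in Step~2. From now on, assume that $\rho\Lambda^2\le10^{-5}$, and put
\[
\kappa\triangleq(\rho\Lambda^2)^{1/3},\qquad\text{so that}\qquad \gamma\Lambda=\kappa,\quad \gamma/\rho=\Lambda/\kappa^2,\quad\kappa^2\le1/640 .
\]
We call \guard{} with $m=1$ the \emph{inner policy}.

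\step{Step 1: The risk is small on fixed tables.} Run $\bar\pi$ without alarms on a table $x$, and let $r$ be the observed rewards. Every pair $(z,z')$ with $\dham(r,z)=j$ is produced by an \emph{edit of size $j$}. Such an edit overwrites $j$ specified positions of $r$ by specified values to obtain $z$, and at most one position of $z$ to obtain $z'$. There are at most $(T|\cR|)^{j+1}$ edits of size $j$.

Fix an edit. Applying it to $x$, with constant rows, gives two fixed tables $\tilde x$ and $\tilde x'$ that differ in at most one row. Along every action sequence, their rewards are $z$ and $z'$. Thus, $Z_t(z,z')$ is the privacy loss of the first $t$ actions between $\tilde x$ and $\tilde x'$. Lemma~\ref{lem:sg}(a) gives $\E_{\tilde x}U_t(z,z')\le2$, and \eqref{eq:pure} gives $\E_xU_t(z,z')\le2e^{\Lambda j}$. Bounding the maximum in $S_t$ by a sum over edits,
\[
\E_x\sum_{t=1}^Te^{S_t(r)}\le2T\sum_{j\ge0}(T|\cR|)^{j+1}e^{-\Lambda j}\le4T^2|\cR|=e^\Lambda .
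\]
Hence, $\Pr[\max_tS_t(r)>2\Lambda]\le e^{-\Lambda}\le1/(4T)$.

\step{Step 2: Regret.} While $S_t\le2\Lambda$, an alarm fires only if its noise $\xi_t$ or $\xi'_t$ is at least $\Lambda$. For each alarm, this happens in some round with probability at most $Te^{-\Lambda}\le1/(4T)$. Adding the four error terms, the inner policy is within total variation $1/T$ of $\pi$ on every table. Its regret is therefore at most $\reg_T(\pi,\nu)+1$.

On a stochastic bandit, the selected reward of an episode has the law of the arm played. So \guard{} runs the inner policy on $\nu$ and repeats each action at most $m$ times. Gaps are nonnegative, which proves the regret bound.

\step{Step 3: Decomposing the loss of the inner policy.} Fix an adversary $(r^0,r^1)$. Enlarge the output so that it records the number $\tau$ of actions played before halting, these actions, and which alarm fired, if any. By \eqref{eq:causal}, its probability under the rule $r^b$ is $\bar p_\tau(a\|r^b)$ times the probabilities of the responses of the two alarms given the risks $S_t(r^b)$. Accordingly, the privacy loss is
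\[
Z=Y_0+Y_1+Y_2,\qquad Y_0\triangleq Z_\tau(r^0,r^1),
\]
where $Y_1$ and $Y_2$ come from the two alarms, and $Y_0=0$ if $\tau=0$.

Suppose that the scores submitted to an alarm differ by at most $d$ between the two rules. Increase its threshold noise by $d$, and increase the noise of its firing round, if there is one, by $2d$. This maps noise vectors that produce given responses under one rule to vectors that produce the same responses under the other. It multiplies their density by at least $e^{-3d}$. Since the risks differ by at most $2\Lambda$,
\begin{equation}\label{eq:sure}
|Y_0|\le\Lambda,\qquad|Y_1|\le6\kappa\le1,\qquad|Y_2|\le6,\qquad|Z|\le4\Lambda .
\end{equation}

\step{Step 4: Tail bounds.} Probabilities are now taken under $r^0$, and $S_t=S_t(r^0)$. Suppose that round $t$ passes both alarms and $S_t\le v$. Then $U_t(r^0,r^1)\le e^v$. By Markov's inequality, the conditional probability that $|Z_t(r^0,r^1)|>\lambda$ is at most $e^{v-\lambda^2/(16\rho)}$. Taking $v=\lambda^2/(32\rho)$,
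\begin{equation}\label{eq:tail}
\Pr[|Y_0|>\lambda]\le Te^{-v}+\Pr[\text{a round with }S_t>v\text{ passes both alarms}].
\end{equation}

Passing Alarm~1 with $S_t>v$ forces $\xi_0>\gamma v-3\Lambda$. So \eqref{eq:tail} is at most
\[
e^{4\Lambda-\gamma v}=\exp\big(\Lambda(4-\lambda^2/(32\kappa^2))\big).
\]
For $\lambda\ge16\kappa$, this is at most $e^{-\lambda^2/(64\kappa^2)}$. Hence, $\sg{Y_0}\le C\kappa$.

Alarm~2 is consulted only after Alarm~1 has been passed. Its score is zero under both rules unless $S_t>\frac1{64\rho}-2\Lambda$. Therefore,
\[
\Pr[Y_2\ne0]\le\exp\big(5\Lambda-\Lambda/(64\kappa^2)\big)\le e^{-1/(128\kappa^2)},
\]
and $\sg{Y_2}\le C\kappa$.

Finally, take $\lambda=1$ in \eqref{eq:tail}. Passing Alarm~2 with $S_t>\frac1{32\rho}$ forces $\xi'_0>\frac1{64\rho\Lambda}-3\Lambda$. So $\Pr[|Y_0|>1]\le\exp(4\Lambda-\frac1{64\rho\Lambda})$. Together with \eqref{eq:sure}, we obtain, for every adversary,
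\begin{equation}\label{eq:inner}
\sg Z\le C\kappa\qquad\text{and}\qquad\Pr[|Z|>8]\le e^{-1/(128\rho\Lambda)} .
\end{equation}

\step{Step 5: Subsampling.} Fix an adversary against \guard{}, and extend it to $mT$ rounds with zero rewards. In each episode, its $m$ pairs of rewards are determined by the inner actions so far. At most one episode contains a differing pair.

We generate the secret selections as follows. Each episode without a differing pair uses its own pre-drawn uniform position. The episode with the differing pair uses the position of that pair plus $J$ modulo $m$, where $J$ is uniform and independent of everything else. Every selection is uniform given the past, so the law of the run is unchanged. By convexity, we may condition on the pre-drawn positions.

The value $J=0$ gives two reward rules for the inner policy, with enlarged output laws $P_0$ and $P'_0$. Each value $J=j\neq0$ gives a single rule, with law $P_j$. Any two of these $m+1$ rules form an adversary, so \eqref{eq:sure} and \eqref{eq:inner} apply to every pair. By post-processing, it suffices to compare
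\[
P=\tfrac1m\big(P_0+\textstyle\sum_{j\ge1}P_j\big)\qquad\text{and}\qquad P'=\tfrac1m\big(P'_0+\textstyle\sum_{j\ge1}P_j\big).
\]

Draw $J$ and then $\omega\sim P_J$, so that $\omega\sim P$. Let $E$ be the event that all $m+1$ laws give $\omega$ a mass within a factor $e^8$ of $P_J(\omega)$. By \eqref{eq:inner},
\[
\Pr[E^c]\le me^{-1/(128\rho\Lambda)}\le e^{-1/(256\rho\Lambda)}.
\]
On $E$, with all laws evaluated at $\omega$,
\[
\Big|\log\frac P{P'}\Big|\le\frac{|P_0-P'_0|}{m\min\{P,P'\}}\le\frac{e^{16}}m\Big(\Big|\log\frac{P_J}{P_0}\Big|+\Big|\log\frac{P_J}{P'_0}\Big|\Big).
\]
On $E^c$, we still have $|\log(P/P')|\le|\log(P_0/P'_0)|\le4\Lambda$. The triangle inequality gives
\[
\sg{\log(P/P')}\le C\kappa/m+4\Lambda\sqrt{256\rho\Lambda}.
\]
The same holds with $P$ and $P'$ exchanged, and Lemma~\ref{lem:sg}(b) concludes the proof. \qed

\section{Regret Lower Bounds}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:designs}}
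Draw all the entries independently and uniformly from $[N]$. We show that each property fails with probability less than $1/2$.

(i) Fix $B$. The fraction of the pairs of a group that lie in $B$ is a U-statistic with mean at most $1/200$. By Hoeffding's inequality, a design fails to be $B$-good with probability at most $q\triangleq Le^{-k/40000}$. By the Chernoff bound, more than $2qM$ designs fail with probability at most $e^{-qM/3}$. Since $qM\ge T^8N^2$, a union bound over the at most $2^{N^2}$ sets $B$ applies.

(ii) Fix $J$ designs and reveal their entries one at a time. Each entry repeats an earlier one with probability at most $nJ/N$. As $(nJ)^2\le T^4\le\sqrt N$, the probability of at least $8J$ repetitions is at most $((nJ)^2/N)^{8J}\le N^{-4J}$. A union bound gives $\sum_{J\ge1}M^JN^{-4J}<1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:policy}}
\step{Step 1: Regret.} In an environment of $\cE_{k,L}$, every test passes and every read is correct. Thus, $X=(-1)^s$, and the policy commits to the wrong arm with probability $1/(T+1)$. The regret is at most $9n+1$.

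\step{Step 2: Worst-case sensitivity.} Fix arbitrary neighbouring tables $x$ and $x'$, and let $X$ and $X'$ be their scores under the same plan. The log-probability of each final arm is $(\log T)$-Lipschitz in the score. The differing row affects at most one test or one read.

If it affects a test, then $|X-X'|\le1/(\theta n)$. If it affects a read and $\hat s$ is unchanged, then $|X-X'|\le4/k$. If $\hat s$ changes, the affected group is tied in one run and has a majority of size $k/2+1$ in the other. Then one score is $0$ and the other has absolute value at most $4/k$.

\step{Step 3: Tables that often fail the test.} Let $\eta$ be the probability that a test fails when each of its probes is answered by an independent uniform row among the first $9n$ rows of $x$. Suppose first that $\eta\ge3\theta$.

Seven independent rows are distinct except with probability at most $21/(9n)$, so $\E F\ge n\eta-3$. Reveal the coins of the $n$ tests, and then the random order one position at a time. Changing the coins of a test changes $F$ by at most $1$, and a transposition of the order changes it by at most $2$. The squared bounds on the increments of the Doob martingale therefore sum to at most $37n$. Since $\theta n\ge4$, Azuma's inequality gives
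\[
\Pr[F<\theta n+1]\le e^{-\theta^2n/74}\le e^{-c_1k}.
\]
Outside this event, $X=X'=0$.

\step{Step 4: The structure of the other tables.} Suppose now that $\eta<3\theta$. For a block $\sigma$, let $f_\sigma(u)\in[-1,1]$ be the average of $(-1)^{\text{answer to }(\sigma,u)}$ over the first $9n$ rows. Let $\eta_\sigma$ be the failure probability of the three-probe check in block $\sigma$, with independent rows. The average of $\eta_\sigma$ over $\sigma$ is at most $\eta$. Fourier expansion on $V_\sigma$ and Parseval's identity give
\[
1-2\eta_\sigma=\E\big[f_\sigma(u)f_\sigma(u')f_\sigma(u+u')\big]=\sum_\chi\hat f_\sigma(\chi)^3\le\big(\max_\chi\hat f_\sigma(\chi)\big)_+ .
\]
Hence, there is a linear form $\ell_\sigma$ on $V_\sigma$ such that the answer of a uniform row at a uniform $u$ differs from $\ell_\sigma(u)$ with some probability $\beta_\sigma\le2\eta_\sigma$. This bound is trivial when $\eta_\sigma\ge1/2$.

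Call $\sigma$ \emph{unreliable} if $\beta_\sigma>1/100$. At most a fraction $200\eta$ of the blocks is unreliable. Call $(\sigma,\sigma')$ \emph{inconsistent} if $\ell_\sigma$ and $\ell_{\sigma'}$ differ on $V_\sigma\cap V_{\sigma'}$, in which case they differ on half of it. Each probe of a read is uniform in its block. So, in a test, $\ell_\sigma(u'')\ne\ell_{\sigma'}(u'')$ has probability at most $\eta+4\cdot2\eta$. Thus, at most a fraction $18\eta$ of the pairs is inconsistent.

Let $B$ be the set of pairs that are inconsistent or contain an unreliable block. It is symmetric and depends only on $x$. Its density is at most $418\eta<1/200$.

\step{Step 5: Every group has a large majority.} By Lemma~\ref{lem:designs}(i), the design $y$ is $B$-good except with probability $2Le^{-k/40000}$. Fix such a $y$ and a group $(y,i)$. Some entry of the group forms a pair of $B$ with at most $(k-1)/100$ of the others. The vector $e_{y,i}$ belongs to $V_\sigma$ for every block $\sigma$ of the group. So at least $0.98k$ entries are reliable blocks with a common value of $\ell_\sigma(e_{y,i})$.

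Reveal the reads of these entries one at a time. At least half of the $9n$ rows always remain unused. Hence, each answer differs from $\ell_\sigma$ with conditional probability at most $0.02$, and each read does so with conditional probability at most $0.04$. More than $0.08k$ of these reads are wrong with probability at most $e^{-0.0032k}$.

Consequently, $\mu\ge0.9k$ on $x$, except with probability $3Le^{-k/40000}\le3Le^{-c_1k}$. In that case, both tables give the same $\hat s$ and both give $\mu\ge3k/4$. Therefore, $|X-X'|\le1/(\theta n)$. \qed

\subsection{Proof of Proposition~\ref{prop:attack}}
\step{Step 1: From regret to testing.} Let $\mathbb P_s$ be the action law when $w$ is uniform among the arrays with secret $s$. Let $E$ be the event that final arm $0$ is played more than $T/2$ times. Every suboptimal arm has gap at least $2\Delta$, and $G/(T\Delta)\le1/20$. So $\mathbb P_0(E)\ge0.95$ and $\mathbb P_1(E)\le0.05$. Every probe has gap at least $1/4$, so the number $Q$ of probes played satisfies $\mathbb P_0(Q>80G)\le0.05$.

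Let $\mathbb P_*$ be the action law when $w$ is uniform with secret $1$, but the final arms have the means of secret $0$. The KL divergence between the two Bernoulli laws is at most $18\Delta^2$. By the chain rule and Pinsker's inequality, $\mathbb P_*$ and $\mathbb P_1$ are within total variation $3\Delta\sqrt T=0.1$. Hence, $\mathbb P_*(E)\le0.15$.

\step{Step 2: Flipping the secret online.} Fix an action sequence $a$. A group is \emph{touched} when one of its blocks is probed. Rank the groups of each design by the time at which they are first touched. Break ties by index, and put the untouched groups last.

For $I\in\{L/2+1,\dots,L\}$, \emph{select} the group of rank $I$ in every design. Let $D(a,I)\in\F_2^{M\times L}$ be the indicator of the selected groups. Adding $D(a,I)$ to $w$ flips the secret. Call round $t$ \emph{marked} if $a_t=(\sigma,u)$ is a probe with $\langle u,D(a,I)\rangle=1$. All the groups in the support of $u$ are touched by round $t$, so their ranks are known by then. Whether round $t$ is marked therefore depends only on $I$ and $a_1,\dots,a_t$.

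Draw $I$ uniformly, draw $w$ uniformly with secret $0$, and pre-draw the rewards of the final arms as under secret $0$. Call these variables the \emph{attacker's coins}. The honest rule answers according to $w$, and its action law, averaged over the coins, is $\mathbb P_0$.

The \emph{flipping rule} reverses the answer in every marked round. Along $a$, its answers are those of $w+D(a,I)$. For fixed $a$ and $I$, this array is uniform with secret $1$. By \eqref{eq:causal}, the averaged action law of the flipping rule is $\mathbb P_*$.

\step{Step 3: Few rounds are marked.} Fix a sequence $a$ with $Q\le80G$ probes. Call a design \emph{active} if more than $L/2$ of its groups are touched. The selected group of an inactive design is never touched, so it marks no round.

Take any $J\le T$ active designs. At least $JL/2$ of their entries are probed blocks. By Lemma~\ref{lem:designs}(ii), these entries contain at least $J(L/2-8)\ge JL/4$ distinct blocks. Thus, $J\le4Q/L<T$, and there are at most $4Q/L$ active designs in total.

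Call a block \emph{shared} if it occurs at least twice among the entries of the active designs. By Lemma~\ref{lem:designs}(ii) again, at most $16\cdot4Q/L$ of these entries are shared blocks. Each group is selected with probability at most $2/L$ over $I$. So the probability that some selected group of an active design contains a shared block is at most $128Q/L^2\le0.05$.

A probe of a block that is not shared is marked with probability at most $2/L$. By Markov's inequality, more than $40Q/L$ such probes are marked with probability at most $0.05$.

Let $h\triangleq\lfloor3200\,G/L\rfloor$, and let $E'$ be the event that $E$ holds and at most $h$ rounds are marked. Under the honest rule, $I$ is independent of the actions. So $E'$ has probability at least $0.95-3\cdot0.05=0.8$.

\step{Step 4: The family of rules.} For $b\in\{0,1\}^h$, let rule $b$ reverse the answer in the $j$-th marked round exactly when $j\le h$ and $b_j=1$. Marks depend only on $I$ and on the actions, so rules with neighbouring indices form an adversary.

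Rule $0^h$ is the honest rule. Rule $1^h$ agrees with the flipping rule along every sequence in $E'$. By \eqref{eq:causal}, it gives $E'$ an averaged probability of at most $\mathbb P_*(E)\le0.15$. Hence, for some value of the attacker's coins, the two action laws are at total variation distance at least $0.65$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
(a) Take $L=32\lceil\rho^{-1/2}\rceil$ and $k=2\lceil C_1\rho^{-1/3}\log T\rceil$, where $C_1$ is a large constant. For large $T$, we have $4/\theta\le n\le T/9$ and $3L\le T$. By Proposition~\ref{prop:policy}, the regret of \ttc{} is $O(\rho^{-5/6}\log T)$.

Its actions are a function of the plan and of the final arm. Let $Z$ be the privacy loss of this pair between neighbouring tables. For large $C_1$, we have $\frac{\log T}{\theta n}\le\frac{\sqrt\rho}2$ and $\frac{16\log^2T}{k^2\rho}\le\frac{c_1k}2$. Proposition~\ref{prop:policy} then gives
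\[
\E e^{Z^2/\rho}\le e^{1/4}+3L\exp\Big(-c_1k+\frac{16\log^2T}{k^2\rho}\Big)\le e^{1/4}+Te^{-c_1k/2}\le2 .
\]
By Lemma~\ref{lem:sg}(b), the policy is $\rho$-Table zCDP.

Now let a $\rho'$-Adaptive zCDP policy have worst-case regret $G$. If $G>10^{-6}\min\{L^2,\sqrt T\}$, then $G\ge10^{-6}/\rho\ge10^{-6}/\sqrt{\rho\rho'}$. Otherwise, Proposition~\ref{prop:attack} yields a $\rho'$-zCDP mechanism on $\{0,1\}^h$. Group privacy and Pinsker's inequality give $h^2\rho'\ge1/2$. Therefore,
\[
G\ge\frac{L}{3200\sqrt{2\rho'}}\ge\frac c{\sqrt{\rho\rho'}} .
\]

(b) Take $L=32\lceil1/\epsilon\rceil$ and $k=2\lceil C_1\log(T/\delta)\rceil$. For large $C_1$ and $T$, we have $4/\theta\le n\le T/9$, $\frac{\log T}{\theta n}\le\epsilon$ and $3Le^{-c_1k}\le\delta$. By Proposition~\ref{prop:policy}, \ttc{} is $(\epsilon,\delta)$-Table DP and has regret $O(\log(T/\delta)/\epsilon)$.

For an $(\epsilon,\delta)$-Adaptive DP policy with worst-case regret $G$, either $G\ge10^{-6}/\epsilon^2$ or Proposition~\ref{prop:attack} applies. In the second case, rules with neighbouring indices give laws within total variation $\epsilon+\delta\le2\epsilon$. Thus, $2\epsilon h\ge1/2$, and $G\ge L/(12800\,\epsilon)\ge c/\epsilon^2$. \qed

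\subsection{Proof of Theorem~\ref{thm:main}}
The assumptions imply $\rho\le\rho'\le1$. The lower bound is the ratio of the two bounds in Theorem~\ref{thm:lower}(a).

For the upper bound, $|\cR|\le T$ gives $\Lambda\le5\log T$. Apply Theorem~\ref{thm:upper} with $m=\lceil C_2(\rho\Lambda^2)^{1/3}/\sqrt{\rho'}\rceil$, which is at most $T$ for large $T$. If $C_2$ and the constant in $\rho'\ge C\rho\log^3T$ are large enough, each of the two terms of the resulting budget is at most $\rho'/2$. Hence, $\rada_T(\cE,\rho')\le m\,(\rtab_T(\cE,\rho)+1)$ for every class $\cE$. Since $\rho'\le\rho^{2/3}$, we have $m\le C\log^{2/3}(T)\,\rho^{1/3}/\sqrt{\rho'}$. \qed

\section{Existing Technical Results}\label{app:tech}
We use the following standard facts.
\begin{itemize}
\item \emph{R\'enyi divergence}~\cite{BS}. $D_\alpha$ is nondecreasing in $\alpha$ and does not increase under post-processing. The function $e^{(\alpha-1)D_\alpha(P\|Q)}$ is jointly convex in $(P,Q)$.
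\item \emph{Group privacy}~\cite[Proposition~1.9]{BS}. The output laws of a $\rho$-zCDP mechanism on inputs at Hamming distance $h$ are $h^2\rho$-close. In particular, their KL divergence is at most $h^2\rho$.
\item \emph{Pinsker's inequality.} $\mathrm{KL}(P\|Q)\ge2\,\mathrm{TV}(P,Q)^2$.
\item \emph{Sub-Gaussian norm.} $\sg{\cdot}$ is a norm, and $\sg{\mathbf 1_E}\le(\log(1/\Pr[E]))^{-1/2}$. If $\Pr[|Y|>\lambda]\le e^{-\lambda^2/b^2}$ for all $\lambda\ge2b$, then $\sg Y\le Cb$.
\item \emph{Hoeffding's inequality for U-statistics}~\cite[Section~5a]{Hoe}. For even $k$, the average of a symmetric $[0,1]$-valued function over all pairs among $k$ i.i.d.\ variables exceeds its mean by $\lambda$ with probability at most $e^{-k\lambda^2}$.
\item \emph{Chernoff and Hoeffding bounds.} A sum of independent indicators with mean at most $b$ exceeds $2b$ with probability at most $e^{-b/3}$. A sum of at most $k$ indicators, each with conditional mean at most $q$ given the earlier ones, exceeds $(q+\lambda)k$ with probability at most $e^{-2k\lambda^2}$.
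\item \emph{Azuma's inequality.} A martingale with increments bounded by $d_i$ ends $\lambda$ or more below its initial value with probability at most $\exp(-\lambda^2/(2\sum_id_i^2))$.
\end{itemize}

\end{document}
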